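# The Price of Robustness for Counterfactual Witnesses of PageRank-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-robust counterfactual witness ($k$-RCW) is a subgraph that explains the output of a graph neural network both factually and counterfactually, and still does so after $k$ changes elsewhere in the graph. We ask how much larger it must be than a counterfactual witness with no robustness. We answer this for PageRank-based networks (APPNPs), under edge removals outside the witness and insertions away from its nodes. Consider one test node whose label has margin $\gamma$ and is not the label given by its own features. If it has a counterfactual witness with $s$ edges, then it has a $k$-RCW with $(2/\gamma)^{O(1/\gamma)}(s+k)$ edges, for any fixed number of classes. This holds on every undirected graph, whatever its size and degrees, and the witness can be computed in expected polynomial time. The factor is optimal up to the constant in the exponent. For two test nodes no such bound exists: at constant margin, two edges can form a counterfactual witness while every $1$-RCW contains a constant fraction of the graph.

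## I. Introduction

Qiu, Wang, Khan and Wu [1] proposed robust counterfactual witnesses as explanations for node classification by graph neural networks (GNNs). A subgraph is a *counterfactual witness* (CW) if it reproduces the labels of the test nodes and its removal changes them. It is a $k$-RCW if this survives any $k$ changes outside it. They study the hardness of verifying and generating such subgraphs, with APPNPs [2] as their main case. Their generator falls back on the whole graph when it finds nothing smaller, and they leave minimum explanations to future work.

An explanation must be small to be read. Two examples show why robustness may prevent this.

**Example 1 [Edges that need protection].** A test node $v$ has slightly negative features and a single, neutral neighbor $u$. The node $u$ has $k$ positive and $k/2$ equally negative pendant neighbors, so $v$ is labeled positive. The edge $vu$ and one positive pendant edge form a CW. A $k$-RCW must contain more than $k/2$ positive pendant edges, since otherwise removing the remaining ones changes the label. Robustness thus costs $\Omega(k)$ edges. □

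**Example 2 [Edges that need support].** A witness is also evaluated as a graph in its own right, with its own degrees. Suppose that a protected edge joins a hub to an atypical neighbor. In the full graph this edge hardly affects the hub, but in the witness it may dominate the hub's average. To repair this, the witness needs more edges at the hub. Their other endpoints need their own neighborhoods, which may lead back to the same hub or to another one. □

These examples lead to our question. *Does this cascade stop after a number of edges that is independent of the graph? That is, does a small CW imply a small $k$-RCW?*

**Contributions.** Let $\mathrm{cw}$ and $\mathrm{rcw}_k$ be the least numbers of edges in a CW and a $k$-RCW. We consider APPNP predictions with $C$ classes and margin $\gamma$ for which the whole graph is a witness.

(1) For one test node, $\mathrm{rcw}_k\le C^3(2/\gamma)^{O(1/\gamma)}(\mathrm{cw}+k)$ on every graph (Theorem 1). With two classes, the bound extends to test nodes that share a label. For fixed $C$, $\gamma$ and $k$, this gives a constant-factor approximation of the minimum $k$-RCW.

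(2) The main tool concerns personalized PageRank itself. Any prescribed edge set extends, by a factor independent of the graph, to an unweighted subgraph that nearly preserves given PageRank averages at one source (Theorem 2).

(3) A factor $(1/\gamma)^{\Omega(1/\gamma)}$ is necessary, already for two classes (Theorem 3).

(4) For two test nodes, $\mathrm{cw}\le2$ and $\mathrm{rcw}_1>|E|/6$ can hold together at constant margin (Theorem 4). This happens in both minimal cases outside (1): two classes with different labels, and three classes with a common label.

**Related Work.** We know of no earlier graph-independent bound on the size of these witnesses.

*Explanations for GNNs.* Factual, counterfactual and robust explainers [1], [3]–[7] encourage small subgraphs through their objectives or search procedures. Sandrock, Gärtner and Malhotra [8] classify the complexity of finding small explanations for graph classification. Our question is whether small explanations exist.

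*Robustness of PageRank-based models.* Bojchevski and Günnemann [9] certify predictions by policy iteration, and Tao et al. [10] choose node pairs to protect from attack. A protected set need not reproduce the prediction on its own. That requirement is the difficulty here.

*Locality and sparsification.* With maximum degree $\Delta\ge2$, a ball with $\Delta^{O(\log(2/\gamma))}$ edges determines the prediction. With unbounded degrees, PageRank vectors need not be localized [12]. Local push [11] uses the degrees of the original graph. Spectral sparsifiers [13] reweight edges and span all nodes. None of these gives a small unweighted witness in general.

*Borrowed tools.* Lemma 2 is the standard identity behind policy iteration [9], [14]. Repeated halving comes from discrepancy theory [15], and the fixed-point step is the classical argument for variational inequalities [16]. Theorem 3 uses the depth-robust graphs of Erdős, Graham and Szemerédi [17], [18].

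## II. Preliminaries

### A. Graphs and APPNPs

**Graphs.** Let $G=(V,E)$ be a finite simple undirected graph. Every other graph has the same node set, and we identify it with its edge set. Thus $|H|$ counts edges and $\emptyset$ is the edgeless graph. We write $N_H[u]$ for the neighborhood of $u$ *including $u$*, and put $d_H(u)=|N_H[u]|$. The mean of a vector $x$ over a set $B$ is $\operatorname{avg}_B x$.

**APPNPs.** Fix $\alpha\in(0,1)$. Constants in asymptotic notation depend only on $\alpha$. Let $\hat A_H$ be the adjacency matrix plus the identity, and let $\hat D_H=\operatorname{diag}(d_H)$. As in [1], a vector $z\in\mathbb R^V$ propagates to $x^H=(1-\alpha)(I-\alpha\hat D_H^{-1}\hat A_H)^{-1}z$. Equivalently,

$$x^H_u=(1-\alpha)z_u+\alpha\operatorname{avg}_{N_H[u]}x^H. \tag{1}$$

We write $x^H[z]$ when $z$ needs naming. The map $z\mapsto x^H$ is linear, fixes constant vectors, and preserves $[-1,1]^V$.

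An APPNP has logits $Z\in[0,1]^{V\times C}$ computed from node features alone. Its label $M(v,H)$ is the class $c$ with the largest score $x^H_v[Z_{:,c}]$, with ties broken in a fixed order. A node has *margin* $\gamma\in(0,1]$ if its top score in $G$ exceeds all its other scores by at least $\gamma$.

### B. Explanation Structures

**Witnesses.** Let $V_T$ be the test nodes, with labels $l_v=M(v,G)$. The *nodes of* a subgraph $H\subseteq G$ are the test nodes and the endpoints of its edges.

A *$k$-disturbance* changes at most $k$ node pairs. It may remove edges outside $H$, and it may insert edges that touch no node of $H$. The subgraph $H$ is a *$k$-RCW* if

$$M(v,H)=l_v,\qquad M(v,\widetilde G)=l_v,\qquad M(v,\widetilde G\setminus H)\ne l_v$$

for every $v\in V_T$ and every graph $\widetilde G$ obtained from $G$ by a $k$-disturbance. A CW is a $0$-RCW.

An instance is *$\gamma$-admissible* if every test node has margin $\gamma$ and satisfies $M(v,\emptyset)\ne l_v$. The latter condition says exactly that $G$ itself is a witness, which [1] adopts as a convention.

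**Remarks.** The definition in [1] also allows insertions at nodes of the witness, although its experiments mainly use removals. Our lower bounds use removals only, so they also hold for that definition.

With unrestricted insertions, our question has a trivial negative answer. Let $G$ be a matching with edges $vp,a_1b_1,\dots,a_nb_n$, classified by the sign of the score. Put $z_p=1$, give all $a_i,b_i$ one small positive value, and give $v$ a small negative value. The path $va_ib_i$ moves more PageRank mass off $v$ than the edge $va_i$ does. So $z_v$ can be chosen to make $v$ positive in the path and negative in the edge. Then $\{vp\}$ is a CW, but the possible insertion of $va_i$ forces every edge $a_ib_i$ into a $1$-RCW.

## III. Influence of Edges

Fix a source $v$. Let $L_H=\hat D_H-\alpha\hat A_H$ and $g_H=L_H^{-1}e_v$, so that

$$d_H(u)g_H(u)=\mathbf 1[u=v]+\alpha\sum_{w\in N_H[u]}g_H(w). \tag{2}$$

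**Lemma 1:** *For every graph $H$:*

*(a) $g_H$ is nonnegative, vanishes outside the component of $v$, and satisfies $\sum_u d_H(u)g_H(u)=1/(1-\alpha)$.*

*(b) $g_H(v)\ge1/d_H(v)$, and $g_H(u)\ge\alpha g_H(w)/d_H(u)$ for every edge $uw\in H$.*

*(c) If $u\ne v$ is not isolated, then $g_H(u)\le\alpha\max_{w:\,uw\in H}g_H(w)\le\alpha g_H(v)$.*

**Proof:** The numbers $(1-\alpha)d_H(u)g_H(u)$ form the personalized PageRank distribution of $v$, which gives (a). Part (b) follows from (2). For $u\neq v$, equation (2) gives $(d_H(u)-\alpha)g_H(u)=\alpha\sum_{uw\in H}g_H(w)$. The sum has $d_H(u)-1$ terms, which proves the first inequality in (c). Hence $g_H$ is largest at $v$, which proves the second. □

Given $z$, write $x=x^G$ and $\bar x_u=\operatorname{avg}_{N_G[u]}x$. We call $x_u$ the *value* of $u$. Define the *surplus* of $w$ at $u$ and the *residual* of $u$ in $H$ by

$$s(u,w)=x_w-\bar x_u,\qquad r_H(u)=\sum_{w\in N_H[u]}s(u,w).$$

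Since $r_G=0$, the residual of $u$ in a subgraph is minus the total surplus of the neighbors that $u$ has lost.

**Lemma 2:** *Let $G,H$ be any two graphs on $V$, and let $y=x^H-x^G$. Then*

$$y_u=\alpha\operatorname{avg}_{N_H[u]}y+\alpha\,\frac{r_H(u)}{d_H(u)},\qquad y_v=\alpha\sum_u g_H(u)\,r_H(u). \tag{3}$$

*If $z\in[-1,1]^V$, then for either choice $g\in\{g_G,g_H\}$,*

$$|y_v|\le2\sum_{uw\in G\triangle H}\big(g(u)+g(w)\big). \tag{4}$$

**Proof:** Subtracting the two instances of (1) gives the first identity, which reads $L_Hy=\alpha r_H$. The second follows because $L_H$ is symmetric. Each pair in $G\triangle H$ changes the residual at each endpoint by at most $2$. This gives (4) for $g_H$, and exchanging $G$ and $H$ gives it for $g_G$. □

**Lemma 3:** *If a test node $v$ has margin $\gamma$, then $d_G(v)\le4\,\mathrm{cw}/((1-\alpha)\gamma)$.*

**Proof:** Removing a CW $W$ lowers $x_v[Z_{:,l_v}-Z_{:,c}]$ by at least $\gamma$ for some class $c$. By Lemma 1, $g_G\le1/((1-\alpha)d_G(v))$ everywhere. So (4) gives $\gamma\le4|W|/((1-\alpha)d_G(v))$. □

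## IV. Generating Small Robust Witnesses

**Theorem 1:** *Every $\gamma$-admissible instance with one test node satisfies, for all $k\ge0$,*

$$\mathrm{rcw}_k\le C^3(2/\gamma)^{O(1/\gamma)}(\mathrm{cw}+k).$$

*If $C=2$ and all test nodes share a label, the same holds for any test set, with an extra factor $|V_T|$. For fixed $C$ and rational data, such a witness can be computed in expected time polynomial in the input size and $1/\gamma$.*

The robust and counterfactual conditions can be secured by including a suitable edge set $S$. The main task is to extend $S$ to a small factual witness, which the next theorem does.

**Theorem 2:** *Let $v\in V$, $S\subseteq G$, $z^1,\dots,z^m\in[-1,1]^V$ and $0<\varepsilon\le1/2$. There is a graph $H$ with $S\subseteq H\subseteq G$ and $|H|\le m^3(1/\varepsilon)^{O(1/\varepsilon)}(|S|+1)$ such that*

$$x^H_v[z^c]\ge x^G_v[z^c]-\frac{8\varepsilon}{1-\alpha}\qquad(c=1,\dots,m).$$

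Including the vectors $-z^c$ makes the guarantee two-sided. The proof uses three procedures. Split reduces the graph to bounded degree. Grow handles any one convex combination of the $z^c$. Shield limits the influence of the undecided edges, so that a fixed-point argument can handle all the $z^c$ together. Put

$$D=\lceil64\varepsilon^{-2}\ln(8m)\rceil,\qquad\theta=\varepsilon^2/(64mD).$$

Let $\Lambda$ be the simplex of probability vectors in $\mathbb R^m$, and let $z^\lambda=\sum_c\lambda_cz^c$.

### A. Three Procedures

*Procedure Split.* Partition the neighbors of each node into *blocks* as follows.

**Lemma 4:** *The neighbors of each node $u$ can be partitioned into blocks of size less than $2D$ with the following property. For every $\lambda\in\Lambda$, with $x=x^G[z^\lambda]$, every block $B$ satisfies $\operatorname{avg}_{B\cup\{u\}}x\ge\bar x_u-3\varepsilon$. If $u$ has more than one block, then also $\operatorname{avg}_Bx\ge\bar x_u-3\varepsilon$.*

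**Proof:** If $u$ has fewer than $2D$ neighbors, use one block. Otherwise, repeatedly split each part of size at least $2D$ into random halves, as equal in size as possible.

By Hoeffding's inequality [19], the mean of $j$ values sampled without replacement from a population in $[-1,1]$ deviates by $t$ or more with probability at most $2e^{-jt^2/2}$. So with probability at least $1/2$, each half, of size $j$ say, preserves the means of all $m$ vectors $x^G[z^c]$ within $\sqrt{2\ln(8m)/j}$. Repeat each split until this happens.

Final blocks have size at least $D$, and every split shrinks a part by a factor of at least $3/2$. The accumulated error is therefore at most

$$\frac{\sqrt{2\ln(8m)/D}}{1-\sqrt{2/3}}\le\varepsilon.$$

The same bound holds for convex combinations. Finally, adding $u$ to a block, or to the set of all its neighbors, changes a mean by at most $2/D\le\varepsilon$. □

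The *split graph* $G^*$ has one *copy* $(u,B)$ for each block $B$ of each node $u$. An edge $uw\in G$ joins the copy of $u$ whose block contains $w$ to the copy of $w$ whose block contains $u$. Thus $G^*$ has the same edges as $G$, has degrees below $2D$, and does not depend on $\lambda$.

*Procedure Grow.* Given $S$ and $\lambda$, let $x=x^G[z^\lambda]$. For a copy $a$, let $\operatorname{dist}(a)$ be its distance in $G^*$ from the endpoints of the edges of $S$, possibly infinite. Draw independent uniform variables $\omega_a\in[0,1]$ and set

$$t_a=-1+\varepsilon\,(\operatorname{dist}(a)-\omega_a).$$

A copy $a=(u,B)$ is *active* if $x_u\ge t_a$. Return the set $H_\lambda$ of edges both of whose copies are active.

The threshold rises with distance, which stops the cascade of Example 2. It rises slowly, so each active copy drops only neighbors that are nearly the lowest in its block.

**Lemma 5:** *For every outcome, $S\subseteq H_\lambda$ and $|H_\lambda|\le(2D)^{2/\varepsilon+3}|S|$. Every node $u$ that is not isolated in $H_\lambda$ satisfies*

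$$x^{H_\lambda}_u[z^\lambda]\ge x^G_u[z^\lambda]-7\varepsilon/(1-\alpha).$$

**Proof:** Copies at distance $0$ are always active, and copies at distance above $2/\varepsilon+1$ never are. With the degree bound in $G^*$, this gives the first two claims.

Write $H=H_\lambda$ and consider an active copy $a=(u,B)$. Adjacent copies have thresholds within $2\varepsilon$ of $t_a$. Hence a neighbor in $B$ has value at least $t_a-2\varepsilon$ if it is kept, and less than $t_a+2\varepsilon$ if it is dropped. Also $x_u\ge t_a$.

Add $u$ to one of its active blocks and regard $u$ as kept. In each active block with a nonempty kept part, no dropped value exceeds the kept mean by more than $4\varepsilon$. So the kept mean is at least the block mean minus $4\varepsilon$. By Lemma 4, it is at least $\bar x_u-7\varepsilon$.

These kept parts partition $N_H[u]$. Therefore $r_H(u)\ge-7\varepsilon\,d_H(u)$ for every non-isolated $u$. Now apply (3) and Lemma 1(a), with any non-isolated node as the source. □

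*Procedure Shield.* Let $U=\{u:g_G(u)>\theta\}$. Take all edges at nodes of $U$. For each node outside $U$ that is $v$ or has a neighbor in $U$, also take $\lceil1/\theta\rceil$ of its edges, or all of them if it has fewer. Call the resulting set $S_0$.

**Lemma 6:** *We have $|S_0|=O(\theta^{-2})$. If $S_0\subseteq H\subseteq G$, then $g_H\le\theta/(1-\alpha)$ at both endpoints of every edge of $G\setminus S_0$.*

**Proof:** Lemma 1(a) gives $\sum_{u\in U}d_G(u)\le1/((1-\alpha)\theta)$, and the size bound follows.

The endpoints in question lie outside $U$. Let $\beta$ be the maximum of $g_H$ outside $U$, attained at $w$, and let $\psi=g_H-g_G$. By (2), every node $u$ that keeps all its edges satisfies $\psi(u)=\alpha\operatorname{avg}_{N_G[u]}\psi$. So $\psi$ cannot have a positive maximum in $U$. Since $\psi\le\beta$ outside $U$, we get $\psi\le\beta$ everywhere. There are three cases.

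- If $w$ keeps all its edges, then $\beta=g_G(w)+\psi(w)\le\theta+\alpha\beta$.
- If $d_H(w)\ge1/\theta$, then $\beta\le\theta/(1-\alpha)$ by Lemma 1(a).
- Otherwise $w\ne v$ and $w$ has no neighbor in $U$, so (2) gives $\beta\le\alpha\beta$.

In each case $\beta\le\theta/(1-\alpha)$. □

### B. Preserving All Scores at Once

**Proof of Theorem 2:** If $v$ is isolated in $G$, take $H=S$. Otherwise add $S_0$ to $S$, so that $S$ contains an edge at $v$. Define

$$F_c(\lambda)=\mathbb E\,x^{H_\lambda}_v[z^c]-x^G_v[z^c].$$

*(1) Choosing $\lambda$.* Copies are active independently, with probabilities continuous in $\lambda$. So $F=(F_1,\dots,F_m)$ is continuous. By linearity and Lemma 5, $\langle\lambda,F(\lambda)\rangle\ge-7\varepsilon/(1-\alpha)$ for all $\lambda\in\Lambda$.

By Brouwer's theorem, some $\lambda^*$ equals the Euclidean projection of $\lambda^*-F(\lambda^*)$ onto $\Lambda$. This means that $\langle\lambda-\lambda^*,F(\lambda^*)\rangle\ge0$ for all $\lambda\in\Lambda$. Taking $\lambda$ to be each vertex of $\Lambda$ gives

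$$F_c(\lambda^*)\ge-7\varepsilon/(1-\alpha)\quad\text{for every }c. \tag{5}$$

*(2) Concentration.* Fix $c$, and let $H=H_{\lambda^*}$ and $f=x^H_v[z^c]$. For a copy $a$ at positive distance, let $f_a$ be the value of $f$ when $a$ is forced to be inactive. Since $f_a$ does not depend on $\omega_a$, and copies at distance $0$ are not random, the Efron–Stein inequality [20, Theorem 3.1] gives $\operatorname{Var}f\le\sum_a\mathbb E(f-f_a)^2$.

Deactivating $a$ removes fewer than $2D$ edges, none of them in $S_0$. By (4) with $g_H$ and Lemma 6,

$$|f-f_a|\le8D\theta/(1-\alpha).$$

Each edge meets two copies, so (4) and Lemma 1(a) also give

$$\sum_a|f-f_a|\le4\sum_{uw\in H}\big(g_H(u)+g_H(w)\big)\le4/(1-\alpha).$$

Therefore $\operatorname{Var}f\le32D\theta/(1-\alpha)^2=\varepsilon^2/(2m(1-\alpha)^2)$. By Chebyshev's inequality, with probability at least $1/2$ all $m$ scores lie within $\varepsilon/(1-\alpha)$ of their expectations. Together with (5), this gives the required inequalities.

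*(3) Size.* Let $j=\lceil2/\varepsilon\rceil+5$. In terms of the original $S$, Lemmas 5 and 6 give $|H|=O\big(m^2\varepsilon^{-4}(2D)^j(|S|+1)\big)$. Since $(\ln8m)^j\le j!\cdot8m$, we have $(2D)^j\le m(1/\varepsilon)^{O(1/\varepsilon)}$. □

### C. The Generation Algorithm

**Algorithm.** The following algorithm proves Theorem 1.

> **Algorithm SmallRCW**
>
> **Input:** a $\gamma$-admissible instance with test node $v$ and label $l$, and a budget $k$.
>
> 1. Set $\varepsilon=(1-\alpha)\gamma/16$, and set $z^c=Z_{:,l}-Z_{:,c}$ for the $m=C-1$ classes $c\ne l$.
> 2. Let $R=\{v\}\cup\{u:g_G(u)>\gamma/(4k+4)\}$, and let $S$ be the set of edges at nodes of $R$.
> 3. Compute $S_0$ by Shield and $G^*$ by Split.
> 4. For each $\lambda$ in an $\ell_1$-net of $\Lambda$ of radius $\varepsilon/(8|E|)$, run Grow on $S\cup S_0$ and $\lambda$. Return $H_\lambda$ if $M(v,H_\lambda)=l$.
> 5. Repeat step 4 until it returns.

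**Analysis.** *Correctness.* The output $H$ is factual and contains $S$. Every node of $R$ is a node of $H$ and has all its edges in $H$, so no disturbed pair touches $R$. By (4), a $k$-disturbance changes each $x_v[z^c]$ by at most $4k\gamma/(4k+4)<\gamma$. Hence $M(v,\widetilde G)=l$. Moreover, $v$ is isolated in $\widetilde G\setminus H$, so its label there is $M(v,\emptyset)\ne l$. Thus $H$ is a $k$-RCW, and no disturbance has to be enumerated.

*Size.* Lemmas 1(a) and 3 give $|S|\le4(\mathrm{cw}+k+1)/((1-\alpha)\gamma)$. The size bound in Theorem 2 holds for every outcome of Grow. As $\mathrm{cw}\ge1$, the claimed bound follows.

*Time.* At $\lambda^*$, Grow keeps margin $\gamma/2$ with probability at least $1/2$. There are at most $2|E|$ copies, and each activation probability is $(1/\varepsilon)$-Lipschitz in $\lambda$ for the $\ell_1$ norm. So the nearest net point succeeds with probability at least $1/4$. The net has polynomial size for fixed $C$, and each trial needs only linear algebra and breadth-first search.

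*Several test nodes.* Suppose that $C=2$ and all test nodes share a label. Then $m=1$, and the same vector $z^1$ serves all of them. Run Grow once on the union of their sets $S$. Lemma 5 makes the result factual for every test node. The correctness argument and the bound on $|S|$ apply to each test node separately. This completes the proof of Theorem 1. □

Since $\mathrm{rcw}_k\ge\mathrm{cw}\ge1$, SmallRCW is a constant-factor approximation of the minimum $k$-RCW when $C$, $\gamma$ and $k$ are fixed.

## V. Optimality of the Dependence on the Margin

**Theorem 3:** *For every sufficiently small $\gamma$, there are a connected $\gamma$-admissible instance with two classes and one test node, and a budget $k$, such that*

$$\mathrm{cw}+k\le\gamma^{-2}\qquad\text{and}\qquad\mathrm{rcw}_k\ge(1/\gamma)^{\Omega(1/\gamma)}.$$

Here and in Section VI we specify the values $x=x^G$ directly. Any vector $x$ is realized by $z_u=(x_u-\alpha\bar x_u)/(1-\alpha)$. If the values are $O(1)$, then so are the logits built from $z$. Rescaling all logits affinely into $[0,1]$ preserves labels and changes margins by a constant factor.

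We use the following consequence of [18, Theorem 4.1], which sharpens [17]. The statement is obtained by reversing all arcs.

**Depth-robust graphs.** *For every large $h$, there is a digraph $\Gamma$ on $\{1,\dots,h\}$ with out-degree $O(\log h)$, in which every arc $i\to j$ has $i<j$. After deleting any set of at most $h/3$ nodes, $\Gamma$ still has a directed path on at least $h/3$ nodes.*

**Proof of Theorem 3:** Choose a small constant $\delta>0$, then a large $h$, then a much larger $N$. Until $\delta$ is fixed in step (4), hidden constants do not depend on it. Set

$$q=\lceil h^{1/3}\rceil,\quad k=qh,\quad b=\lceil\delta q\rceil,\quad\mu=b/k\in[\delta/h,2\delta/h],\quad\gamma_0=\delta\mu.$$

The graph has the following nodes, and only the edges listed.

| Nodes | Value | Edges |
|---|---|---|
| the test node $v$ | $0$ | see below |
| $k$ *hubs*, with $q$ at each level $1,\dots,h$ | $11$ | see below |
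| a *relay* $a_u$ for each hub $u$ | $1$ | to $v$ and $u$ |
| $b$ *high* pendants | $2$ | to $v$ |
| $b$ *low* pendants | $-1$ | to $v$ |
| $N^i$ *feeders* owned by each hub $u$ of level $i$ | $9+i/h$ | to $u$, and to all hubs of each level $j$ with $i\to j$ in $\Gamma$ |

The logit difference between the two classes is $z+\gamma_0$. So in any subgraph, $v$ keeps its label if $y_v>-\gamma_0$ and loses it if $y_v<-\gamma_0$. The surpluses are as follows.

- At $v$, we have $\bar x_v=1-\sigma$, where $\sigma=(b+1)/(k+2b+1)\in[\mu/2,2\mu]$. Relays have surplus $\sigma$, high pendants $1+\sigma$, and low pendants $\sigma-2$.
- At a relay, $v$ has surplus $-4$ and the hub has surplus $7$.
- A feeder $w$ has $d_G(w)=O(q\log h)\le\sqrt h$. Each adjacent hub has surplus $(11-x_w)/d_G(w)\ge1/\sqrt h$.
- At a hub $u$ of level $i$, we have $\bar x_u\ge9+i/h-\gamma_0$ for large $N$. Apart from an additive $\gamma_0$, the surplus is at most $0$ for its own feeders, $-1/h$ for other feeders, $-8$ for its relay, and $2$ for $u$ itself.

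In every subgraph, $g(v)\ge1/d_G(v)\ge1/(2k)$.

*(1) A small CW.* Let $W$ consist of the $b$ high pendant edges. In $W$, the residual of $v$ is $b(1+\sigma)+\sigma-1\ge0$, and its neighbors have residual $0$. So $y_v\ge0$. In $G\setminus W$, equation (3) gives $y_v\le-\alpha\mu/2<-\gamma_0$. In the edgeless graph, $y_v=-\alpha(1-\sigma)/(1-\alpha)<-\gamma_0$. Hence the instance is $\Omega(\gamma_0)$-admissible and $\mathrm{cw}\le b$.

*(2) Robustness forces most relay edges.* Let $H$ be a $k$-RCW. Let $F_1$ be the set of edges $va_u$ outside $H$, and $F_2$ the set of edges $a_uu$ outside $H$. Removing either set is a $k$-disturbance. After either removal, every hub has $g=O(1/N)$ by Lemma 1(a).

In $G\setminus F_1$, the node $v$ has residual $-\sigma|F_1|$. The affected relays have residual $4$, and they have $g=O(1/N)$ by Lemma 1(c). So

$$-\gamma_0\le-\alpha\mu|F_1|/(4k)+O(k/N).$$

In $G\setminus F_2$, each affected relay has residual $-7$ and $g\ge\alpha/(4k)$, and each affected hub has residual at most $10$. So

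$$-\gamma_0\le-7\alpha^2|F_2|/(4k)+O(k/N).$$

For large $N$, we conclude that $|F_1|=O(\delta k)$ and $|F_2|=O(\gamma_0k)$. For small $\delta$, this gives $d_H(v)\ge k/2$. Writing $g=g_H$ from now on, we have $g=O(1/k)$ everywhere.

*(3) Most hubs must outweigh their foreign feeders.* Among the feeders adjacent to a hub $u$ in $H$, let

- $n_u$ count its own feeders that keep all their edges,
- $e_u$ count its other own feeders,
- $f_u$ count feeders owned by other hubs.

We bound the terms of $\sum_wg(w)r_H(w)$, which is at least $-\gamma_0/\alpha$ because $H$ is factual.

The term of $v$ is at most $2b\,g(v)=O(\mu)$, and pendants contribute $0$. No feeder contributes positively. Each feeder counted by $e_u$ contributes at most $-\alpha g(u)/h$, by Lemma 1(b). A relay contributes positively only if it keeps its hub $u$ and loses $v$, and then it contributes at most $4g(u)$, by Lemma 1(c). Finally, a hub satisfies

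$$r_H(u)\le\gamma_0d_H(u)+2-8\cdot\mathbf 1[a_uu\in H]-f_u/h.$$

The terms $\gamma_0d_H(u)g(u)$ sum to $O(\gamma_0)$. So do the terms $2g(u)$ over the $|F_2|$ hubs with $a_uu\notin H$. Altogether,

$$\sum_{u:\,a_uu\in H}g(u)\Big(2+\frac{f_u+\alpha e_u}h\Big)=O(\mu),$$

and multiplying by $h/\alpha$ gives

$$\sum_{u:\,a_uu\in H}g(u)(2+e_u+f_u)=O(\delta). \tag{6}$$

Call a hub *good* if $n_u>f_u$. Suppose that $H$ contains both relay edges of $u$. Then $d_H(u)=2+n_u+e_u+f_u$, and Lemma 1(b) gives $d_H(u)g(u)\ge\alpha^2/(6k)$. If $u$ is not good, its term in (6) is therefore at least $\alpha^2/(12k)$. Together with step (2), this shows that all but $O(\delta k)$ hubs are good.

*(4) Growth along a path.* Fix $\delta$ so that at most $k/6$ hubs are not good. Then at most $h/3$ levels have fewer than $q/2$ good hubs. The other levels contain a directed path of $\Gamma$ on at least $h/3$ nodes.

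If $i\to j$ lies on this path and $u$ is a good hub of level $j$, then

$$n_u>f_u\ge\sum_{u'\text{ good, of level }i}n_{u'}.$$

So the least $n_u$ among good hubs starts at $1$ or more, and grows by a factor of at least $q/2$ along each arc. Hence $|H|\ge(q/2)^{h/3-1}=h^{\Omega(h)}$.

The margin is $\Theta(1/h)$ and $\mathrm{cw}+k=O(h^{4/3})$. Choosing $h=\Theta(1/\gamma)$ so that the margin is at least $\gamma$ finishes the proof. □

## VI. Witnesses for Two Test Nodes

In [1], one witness serves a whole test set. Two test nodes can need the same scores to move in opposite directions, and then the cascade of Example 2 may never stop.

**Theorem 4:** *There is a constant $\gamma>0$ for which there are arbitrarily large connected $\gamma$-admissible instances with two test nodes such that*

$$\mathrm{cw}\le2\qquad\text{and}\qquad\mathrm{rcw}_1>|E|/6.$$

*This holds (i) with two classes and different labels, and (ii) with three classes and a common label. All but two nodes have bounded degree.*

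By Theorem 1, each of the two test nodes alone has a $1$-RCW of constant size.

**Proof:** There is a constant $\eta>0$ such that, for infinitely many $n$, some $3$-regular bipartite graph with sides $K_1,K_2$ of size $n$ has the following property: every set $T$ of at most $n$ nodes has at least $\eta|T|$ edges leaving it. Cubic bipartite Ramanujan graphs [21] are an example. Call this graph the *core*.

Let $J$ be a large constant and let $n\ge J^3$. Hidden constants do not depend on $J$. Set $\gamma_0=J^{-3}$ and $\xi=\alpha/(5+2\alpha)$. Put $\tau=0$ in case (i) and $\tau=-1/2$ in case (ii).

Give the nodes of $K_1$ the value $-\xi$, and attach the following nodes.

| Nodes | Value | Attached to |
|---|---|---|
| a hub $u_1$ | $-1$ | all of $K_1$ |
| $J$ relays | $-5$ | $u_1$ |
| a node $\rho_1$ | $\tau+\gamma_0+2/J$ | all $J$ relays |
| the test node $v_1$ | $\tau+\gamma_0$ | $\rho_1$ |
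| a pendant $p_1$ | $\tau+\gamma_0+2/J$ | $v_1$ |
| a pendant $o_1$ | $\tau+\gamma_0$ | $v_1$ |
| a pendant $o_1'$ | chosen so that $\bar x_{\rho_1}=-5-1/J$ | $\rho_1$ |

Call these nodes, other than $u_1$, the *tail*. Build side 2 in the same way, with all values negated. Then $|E|=5n+4J+8\le6n$. The choice of $\xi$ gives $-\xi=\alpha(2\xi-1)/5$, so $z=0$ on the core.

The surpluses on side 1 are as follows.

- At $v_1$, the nodes $p_1,\rho_1$ have surplus $1/J$, and $o_1,v_1$ have surplus $-1/J$.
- At $\rho_1$, each relay has surplus $1/J$, and $\rho_1,v_1$ have surpluses in $[0,6]$. So $o_1'$ has surplus in $[-13,0]$. In particular, all values are $O(1)$.
- At a relay, $\rho_1$ has positive surplus and $u_1$ has surplus at least $1/2$.

In case (i), use the logits $z$ and $0$. In case (ii), use $0$, $z-1/2$ and $-z-1/2$, so that the first class wins when the propagated value lies in $(-1/2,1/2)$. In both cases the margins are $\gamma_0$ before rescaling. The node $v_1$ loses its label if $y_{v_1}<-\gamma_0$, and $v_2$ loses its label if $y_{v_2}>\gamma_0$. We argue for side 1, with source $v_1$. Side 2 is symmetric.

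*(1) A small CW.* Let $W=\{v_1p_1,v_2p_2\}$. In $W$, the residuals of $v_1$ and $p_1$ vanish, so $y_{v_1}=0$. In $G\setminus W$, equation (3) and Lemma 1 give

$$y_{v_1}=-\frac\alpha J\big(g(v_1)-g(v_2)\big)\le-\frac{\alpha(1-\alpha)}{3J}<-\gamma_0.$$

In the edgeless graph, $y_{v_1}=-\alpha/((1-\alpha)J)<-\gamma_0$. So the instance is $\Omega(\gamma_0)$-admissible and $\mathrm{cw}\le2$.

*(2) Robustness forces the tail.* Consider single removals from $G$, using (3) and Lemma 1.

- Removing $v_1\rho_1$ gives $y_{v_1}\le-\alpha/(3J)$.
- Removing an edge between $\rho_1$ and a relay makes both residuals negative, that of $\rho_1$ being $-1/J$. Since $g(\rho_1)=\Omega(1/J)$, we get $y_{v_1}\le-\Omega(J^{-2})$.
- Removing an edge between a relay and $u_1$ gives the relay residual at most $-1/2$, with $g=\Omega(1/J)$. The hub contributes $O(1/n)$. So $y_{v_1}\le-\Omega(1/J)$.

For large $J$, each of these removals changes the label. Hence any $1$-RCW $H$ contains all these edges. From now on, $y=x^H-x^G$.

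*(3) The hubs must hold their values.* Only pendant edges of the tail can be missing from $H$. So every tail node $t$ connected to $v_1$ has $|r_H(t)|/d_H(t)=O(1/J)$. Iterate the first identity in (3) along the random walk in $H$, stopping when it reaches $u_1$. This gives

$$y_t=\kappa_t\,y_{u_1}+O(1/J),$$

where $\kappa_t\in[0,1]$ is the expectation of $\alpha$ raised to the hitting time of $u_1$.

The walk from $v_1$ reaches $u_1$ in three steps with probability at least $\frac14\cdot\frac12\cdot\frac13$, so $\kappa_{v_1}\ge\alpha^3/24$. Since $H$ is factual, $y_{v_1}\ge-\gamma_0$. Using both sides, we obtain

$$y_{u_1}\ge-O(1/J),\qquad y_{u_2}\le O(1/J). \tag{7}$$

In particular, every relay $t$ of side 1 has $y_t\le y_{u_1}+O(1/J)$.

*(4) A condition on the core.* Define $\tilde x$ to equal $x^G$ on the hubs and relays, and to solve $\tilde x_a=\alpha\operatorname{avg}_{N_H[a]}\tilde x$ at every core node $a$. As $z=0$ on the core, $x^H$ solves the same equations with the hub values shifted by $y_{u_1}$ and $y_{u_2}$. Stopping the walk at the hubs gives

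$$x^H_a=\tilde x_a+\kappa y_{u_1}+\kappa'y_{u_2}$$

for some $\kappa,\kappa'\in[0,1]$ that depend on $a$. By (7) and the bound on the relays,

$$x^H_a\le\tilde x_a+y_{u_1}+O(1/J)\quad\text{for all }a\in N_H[u_1].$$

Equation (1) gives $\operatorname{avg}_{N_H[u_1]}x^H=\bar x_{u_1}+y_{u_1}/\alpha$, and $\bar x_{u_1}=-\xi+O(J/n)$. Hence

$$\operatorname{avg}_{N_H[u_1]}\tilde x\ge-\xi+(1/\alpha-1)y_{u_1}-O(1/J)\ge-\xi-O(1/J).$$

Let $T_i\subseteq K_i$ be the core neighbors of $u_i$ in $H$. On $u_1$ and its relays, $\tilde x\le-1$, which is below this average for large $J$. So $T_1$ is nonempty and $\operatorname{avg}_{T_1}\tilde x\ge-\xi-O(1/J)$.

Put $\phi=-\tilde x$ on $K_1$ and $\phi=\tilde x$ on $K_2$, and let $T=T_1\cup T_2$. Combining the two sides gives

$$\operatorname{avg}_T\phi\le\xi+O(1/J). \tag{8}$$

*(5) Expansion rules out a small $T$.* Let $Q$ be the matrix on the core with $Q_{aa}=d_H(a)-\alpha$, with $Q_{aa'}=\alpha$ for each core edge $aa'\in H$, and with zeros elsewhere. It is symmetric and strictly diagonally dominant with positive diagonal, so it is positive definite. The equations defining $\tilde x$ read $Q\phi=\alpha\mathbf 1_T$.

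Suppose that $|T|\le n$. Core nodes have $d_H\le5$, and $T$ spans at most $(3-\eta)|T|/2$ core edges. Thus

$$\mathbf 1_T^\top Q\mathbf 1_T\le(5+2\alpha-\alpha\eta)|T|.$$

The Cauchy–Schwarz inequality gives $|T|^2\le(\mathbf 1_T^\top Q\mathbf 1_T)(\mathbf 1_T^\top Q^{-1}\mathbf 1_T)$. Therefore

$$\operatorname{avg}_T\phi=\frac{\alpha\,\mathbf 1_T^\top Q^{-1}\mathbf 1_T}{|T|}\ge\frac{\alpha}{5+2\alpha-\alpha\eta}.$$

This exceeds $\xi$ by a constant independent of $J$, which contradicts (8) for large $J$. So $|H|\ge|T|>n\ge|E|/6$. The choice of $J$, and hence the margin, depends only on $\alpha$. □

## VII. Conclusion

For one admissible APPNP prediction with a fixed number of classes, the worst-case ratio $\mathrm{rcw}_k/(\mathrm{cw}+k)$ is $(1/\gamma)^{\Theta(1/\gamma)}$ as the margin $\gamma$ tends to $0$. It does not depend on the size or the degrees of the graph. For two predictions the ratio can be linear in the size of the graph, so sharing one witness among test nodes can cost far more than explaining them separately.

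These are worst-case results, and we have not evaluated the algorithm experimentally. The proofs rely on linear, row-normalized propagation. They leave open the corresponding question for symmetric normalization and for nonlinear message passing.
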